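# Stability Analysis of the Subgradient Method at Active Strict Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized gradient descent avoids strict saddle points, and randomly initialized proximal methods avoid their nonsmooth counterparts, the active strict saddles. For the subgradient method, this has been proved only when non-vanishing noise is added at every step. We show that random initialization alone is not enough. We construct a maximum of two quadratics in the plane whose active strict saddle attracts an entire neighborhood under the usual diminishing step sizes. The mechanism is the one that traps sharpness-aware minimization: oscillation across the kink moves the average evaluation point uphill, turning the negative curvature $\lambda$ into $\lambda+\rho b^2>0$. We then determine how much noise is needed. For step sizes $\alpha_k$ with partial sums $t_k$, the critical Gaussian variance has order $\alpha_k/\ln t_k$. A small multiple of it leaves the trap intact, while a large multiple avoids any given active strict saddle satisfying the standard regularity conditions.

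## 1. Introduction

The subgradient method is the basic algorithm for nonsmooth optimization. On Lipschitz semialgebraic functions, its bounded trajectories approach the critical set (Davis et al., 2020), but that set contains saddle points. For smooth functions, random initialization removes this difficulty, with either constant or vanishing steps (Lee et al., 2016; Panageas et al., 2019).

Davis and Drusvyatskiy (2022) introduced *active strict saddles* to extend this theory to weakly convex functions. They proved that randomly initialized proximal methods avoid them. Their argument needs a locally smooth iteration map, which the subgradient method lacks. Davis et al. (2021) and Bianchi et al. (2024) then proved avoidance for the subgradient method with persistent noise. To our knowledge, the following question has remained open:

> Does the randomly initialized subgradient method avoid active strict saddles? If not, how much noise does it need?

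We answer both parts, starting from an observation of Kim et al. (2023) on sharpness-aware minimization (SAM). They showed that evaluating the gradient at a point displaced uphill adds a squared term to the Hessian, which can turn a saddle into an attractor. We find that the subgradient method can create such a displacement by itself, and that its effect survives as the step size tends to zero.

Our contributions are the following:

- We give an explicit active strict saddle that attracts the subgradient method. For every schedule $\alpha_k=a(k+1)^{-\gamma}$ with $0<\gamma\le1$, this yields a counterexample to avoidance by random initialization.
- We prove that the attractor survives Gaussian noise of variance $\tau_0\alpha_k/\ln t_k$ for a small constant $\tau_0$.
- We prove a matching avoidance theorem in every dimension. Variance $\tau_1\alpha_k/\ln t_k$ suffices, whereas the earlier theorems require noise bounded away from zero.

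## 2. Background

A function $f:\mathbb R^d\to\mathbb R$ is *weakly convex* if $f+c\|\cdot\|^2$ is convex for some $c$. We write $\partial f$ for its subdifferential and study

$$w_{k+1}=w_k-\alpha_k(g_k+\xi_k),\qquad g_k\in\partial f(w_k).\tag{1}$$

The subgradient method is the case $\xi_k=0$. By *Gaussian noise* we mean that $\xi_k\sim\mathcal N(0,\sigma_k^2I)$, with $\sigma_k$ deterministic, independently of the history $\mathcal F_k$ up to the choice of $g_k$.

We set $t_k=2+\sum_{j<k}\alpha_j$. A *polynomial schedule* is $\alpha_k=a(k+1)^{-\gamma}$ with $a>0$ and $0<\gamma\le1$. Positive steps are *$\delta$-slow from $n$* if

$$\alpha_k\le\delta\quad\text{and}\quad|\alpha_{k+1}^{-1}-\alpha_k^{-1}|\le\delta\qquad\text{for all }k\ge n.$$

This implies $\sum\alpha_k=\infty$. A polynomial schedule is $\delta$-slow from some $n$ if $\gamma<1$, or if $\gamma=1$ and $a\ge1/\delta$.

Following Davis and Drusvyatskiy (2022), a critical point $\bar w$ is an *active strict saddle* if it lies on a $C^2$ manifold $\mathcal M$ such that:

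- the subgradients at nearby points outside $\mathcal M$ are bounded away from zero;
- $f|_{\mathcal M}$ is $C^2$, and its Hessian at $\bar w$ has a negative eigenvalue.

Let $P$ be the nearest-point projection onto $\mathcal M$, and let $\Pi_z$ be the orthogonal projector onto the tangent space at $z$. We call the saddle *regular* if $\mathcal M$ and $f|_{\mathcal M}$ are $C^4$ and there are $\beta,C_0>0$ such that, for $w$ near $\bar w$, $z=P(w)$ and $g\in\partial f(w)$,

$$\langle g,w-z\rangle\ge\beta\|w-z\|,\qquad\|\Pi_zg-\nabla_{\mathcal M}f(z)\|\le C_0\|w-z\|.\tag{2}$$

These are the angle and Verdier conditions of Bianchi et al. (2024). Davis et al. (2021) call them proximal aiming and strong (a)-regularity.

Finally, SAM is the iteration $w\mapsto w-\alpha\nabla f(w+\rho\nabla f(w))$. At a critical point with Hessian $H$, its linearization is governed by $H+\rho H^2$. A negative eigenvalue $\lambda$ is therefore stabilized, for small $\alpha$, when $\lambda+\rho\lambda^2>0$ (Kim et al., 2023).

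## 3. Related Work

Avoidance of unstable equilibria through noise goes back to Pemantle (1990) and Brandière and Duflo (1996). Like the latter, we measure the distance to a center-stable manifold. Logarithmic noise thresholds are familiar from simulated annealing (Gelfand and Mitter, 1991), where the barriers belong to the objective. Here the discretization creates the barrier.

Bolte et al. (2020) study the oscillations of the subgradient method, and Daniilidis and Drusvyatskiy (2020) construct pathological trajectories for general Lipschitz functions. Arora et al. (2022) and Damian et al. (2023) show that oscillating gradient methods implicitly reduce sharpness. Our proofs use the ODE method (Benaïm, 1999) and classical averaging (Sanders et al., 2007).

**Comparison to Josz and Lai (2023).** For tame functions, they prove that a Lyapunov stable point of the subgradient method is a local minimum. Their definition requires one neighborhood of initial points to work for all small step sizes. Our neighborhood is proportional to the initial step size, so the results are consistent. The same scaling explains why the trap is invisible to the continuous-time subgradient flow.

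## 4. Main Results

We first describe the example and explain informally why it behaves like SAM (Section 4.1). We then state the attraction theorem and its consequences for random initialization (Section 4.2). The remaining subsections give the lower and upper bounds on the required noise (Sections 4.3 and 4.4).

### 4.1 Oscillation of Subgradient Dynamics near a Saddle Point

Define

$$\theta_0=\frac1{\ln2}-1\approx0.443,\qquad\nu=1-2\theta_0\approx0.115,\qquad\rho=\frac1{2\ln^22}-1\approx0.041.$$

For $b>0$ and $\lambda<0$, consider

$$f(x,y)=\Big|\,y\big(1+\nu bx+\tfrac32y\big)\Big|+\tfrac12\big(\lambda x^2+2bxy+y^2\big).\tag{3}$$

This is a maximum of two quadratics, so it is weakly convex and semialgebraic. Near the origin, the active piece has gradient

$$g=\big(\lambda x+by+\nu b|y|,\ \ s+(1+\nu s)bx+y+3|y|\big),\qquad s=\operatorname{sign}y.\tag{4}$$

When running (1) on this function, we allow either piece $s=\pm1$ at $y=0$. This convention will be irrelevant for almost every initial point.

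The origin is critical, and $f(x,0)=\lambda x^2/2$. By (4), it is a regular active strict saddle with $\mathcal M=\{y=0\}$. In particular, it is a strict local maximum along $\mathcal M$.

Take a small constant step $\alpha$, and rescale by $p=bx/\alpha$ and $Y=y/\alpha$. The subgradient method becomes

$$
\begin{aligned}
p^+&=p-\alpha\big(\lambda p+b^2Y+\nu b^2|Y|\big),\\
Y^+&=Y-s-\alpha\big((1+\nu s)p+Y+3|Y|\big).
\end{aligned}\tag{5}
$$

For $|p|\le1/2$ and bounded $Y$, there are three regimes.

- **Case-I.** If $|Y|>1$, the iterate moves toward the kink by about one unit.
- **Case-II.** If $0<|Y|<1$, the iterates alternate between about $\theta$ and $\theta-1$, where $\theta=\{Y\}$ is the fractional part. Over two steps, $Y$, $|Y|$ and $s$ average to $\theta-\frac12$, $\frac12$ and $0$. The phase $\theta$ slowly decreases.
- **Case-III.** When the phase crosses $0$, two consecutive iterates fall on the same side of the kink. The alternation restarts with $\theta$ near $1$.

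This suggests the following system for $p$ and an unwrapped phase $\varphi$:

$$\dot p=-\lambda p-b^2(\{\varphi\}-\theta_0),\qquad\dot\varphi=-(1+p+\{\varphi\}).\tag{6}$$

For fixed $p$, the time spent at phase $\theta$ is proportional to $1/(1+p+\theta)$. The mean phase is therefore

$$M(p)=\Big(\ln\frac{2+p}{1+p}\Big)^{-1}-(1+p),\qquad M(0)=\theta_0,\quad M'(0)=\rho.\tag{7}$$

The sign of $M'$ is what matters. The term $bx$ in (4) pushes $y$ down, yet it *raises* the mean of $y$, because it shortens the time spent at low phases the most. To first order, this mean is $\alpha(\theta_0-\frac12)+\rho bx$. The displacement $\rho bx$ is a SAM ascent step normal to $\mathcal M$, with a radius $\rho$ independent of $\alpha$. In the $x$-component of (4), the term $\nu b|y|$ cancels the constant offset, leaving

$$\dot x\approx-(\lambda+\rho b^2)\,x.$$

### 4.2 Active Strict Saddle Becomes an Attractor

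The next theorem makes the condition $\lambda+\rho b^2>0$ rigorous for small $b$.

**Theorem 1 (Attraction).** *Fix $\ell\in(0,\rho)$. For every sufficiently small $b>0$, the function (3) with $\lambda=-\ell b^2$ admits constants $r,\delta,C>0$ with the following property. Let*

$$\mathcal R(\alpha)=\{(x,y):|x|\le3r\alpha/b,\ |y|\le2\alpha\}.$$

*Suppose that the steps are $\delta$-slow from $n$, that $\|\xi_k\|\le\delta\alpha_k$ for $k\ge n$, and that $w_n\in\mathcal R(\alpha_n)$. Then*

$$\|w_k\|\le C\alpha_k\qquad\text{for all }k\ge n.$$

*The values $\ell=b=1/100$ are admissible.*

*Proof.* See Appendix A.

If $\alpha_k\to0$, a full neighborhood thus converges to the saddle. Large initial steps and global assumptions on the objective do not remove the problem.

**Corollary 1 (Random initialization fails).** *Let $\xi_k=0$ and $\alpha_k\to0$.*

*(a) Suppose that $\sup_k|\alpha_{k+1}^{-1}-\alpha_k^{-1}|<\infty$, as holds for every polynomial schedule. There is a coercive, Lipschitz, weakly convex, semialgebraic function on $\mathbb R^2$ on which the method converges to a regular active strict saddle from a set of initial points of positive measure. One function serves all polynomial schedules with $\gamma<1$.*

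*(b) Suppose that the steps are $\delta$-slow from $0$, and let $B\subset\mathbb R^2$ be bounded. For all large $R$, the method applied to $R^2f(\cdot/R)$ converges to the saddle from almost every point of $B$.*

*In both parts, the objective is differentiable at every iterate of these trajectories.*

*Proof.* See Appendix A.

By the last assertion, no rule for selecting subgradients repairs the method. Summing copies of (3) in separate variables gives attracting saddles with any number of negative directions.

Theorem 1 also covers linear perturbations when the step is a constant $\alpha\le\delta$. Taking $\xi_k=-v$ shows that the iterates for $f-\langle v,\cdot\rangle$ stay trapped forever whenever $\|v\|\le\delta\alpha$.

### 4.3 Stochastic Behavior under Weak Noise

For a smooth function, a single small random perturbation acts as a new random initialization. On (3), even a fresh perturbation at every step can fail.

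**Theorem 2 (Weak noise does not help).** *Let $f,\delta,\mathcal R$ be as in Theorem 1. There is $\tau_0>0$ with the following property. Suppose that $\alpha_k\to0$, that the steps are $\delta$-slow from $n$, and that the noise is Gaussian with*

$$\sigma_k^2\le\tau_0\,\frac{\alpha_k}{\ln t_k}\qquad(k\ge n).$$

*Then $\mathbb P(w_k\to0\mid\mathcal F_n)\ge1-8/t_n$ on the event $w_n\in\mathcal R(\alpha_n)$. If all $\sigma_k$ are positive, the method converges to the saddle with positive probability from every initial point.*

*Proof.* See Appendix A.

### 4.4 Critical Noise Level and Batch Size

No regular active strict saddle resists noise of a larger order.

**Theorem 3 (Vanishing noise suffices).** *Let $\bar w$ be a regular active strict saddle of a weakly convex $f:\mathbb R^d\to\mathbb R$, and fix a polynomial schedule. There is $\tau_1<\infty$ such that Gaussian noise satisfying*

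$$\tau_1\,\frac{\alpha_k}{\ln t_k}\le\sigma_k^2\le\alpha_k\qquad\text{for all large }k$$

*gives $\mathbb P(w_k\to\bar w)=0$, for every initial point and every adapted choice of subgradients.*

*Proof.* See Appendix A.

Theorems 2 and 3 both apply to (3), with $a\ge1/\delta$ when $\gamma=1$. Each is therefore sharp up to its constant. The critical variance has order $1/(k^\gamma\ln k)$ for $\gamma<1$, and $1/(k\ln\ln k)$ for $\gamma=1$. The choice $\sigma_k^2=\alpha_k/\sqrt{\ln t_k}$ works for every regular active strict saddle without knowledge of $\tau_1$.

If mini-batch noise is modeled as isotropic Gaussian noise with variance proportional to $1/B_k$, the critical batch size is $B_k\asymp(\ln t_k)/\alpha_k$. Faster growth of the batch size can destroy saddle avoidance.

## 5. Limitations and Future Work

The example uses equal slopes on the two sides of the kink, which produces an oscillation of period two. It refutes the subgradient analogue of the theorem of Davis and Drusvyatskiy (2022), which applies to every active strict saddle. It does not decide the weaker statement that the noise-free method with vanishing steps avoids the saddles of $f-\langle v,\cdot\rangle$ for almost every $v$.

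The constant $\delta$ comes from a compactness argument and is not explicit. We do not determine the best $\tau_0$ and $\tau_1$, and we make no claim about how often such traps occur in applications.

## 6. Conclusion

The mechanism that makes saddles attractive for SAM also operates within the plain subgradient method. As a result, random initialization does not guarantee avoidance of active strict saddles, even for a maximum of two quadratics in the plane. Gaussian noise restores the guarantee at regular saddles, and the variance required in the worst case has order $\alpha_k/\ln t_k$.

## A. Proofs

### Choice of constants

Put $z=\frac12\ln\frac{2+p}{1+p}$, so that $\sinh^2z=1/(4(1+p)(2+p))$. Differentiating (7) gives

$$M'(p)=(\sinh z/z)^2-1,$$

which lies between $z^2/3$ and $\sinh^2z$. For $|p|\le1/2$ we have $z\ge\frac12\ln\frac53>\frac14$, and hence

$$1/48\le M'(p)\le1/3.\tag{8}$$

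Since $\ell<\rho=M'(0)$, we can choose $r\in(0,1/8]$ and $\varepsilon>0$ with $M'\ge\ell+\varepsilon$ on $[-4r,4r]$. We require

$$b^2\le r\varepsilon/6,\qquad\text{and set}\qquad T=4/(b^2\varepsilon).$$

By (8), $\varepsilon<1/3$, so $b^2\le r/10$ and $T\ge1$. For $\ell=1/100$, (8) allows $r=1/8$ and $\varepsilon=1/100$. Then $b=1/100$ meets the requirement.

### The limiting system

**Lemma 1.** *Let $(p,\varphi)$ be Lipschitz on $[0,S]$ and satisfy (6) almost everywhere. Suppose that $|p|\le4r$ throughout and $|p(0)|\le3r$. Then $|p(S)|\le3.2r$. If $S\ge T$, then $|p(S)|\le1.6r$.*

*Proof.* For $|p|\le1/2$, define

$$\Psi(p,\varphi)=\int_0^\varphi\frac{\{t\}-M(p)}{1+p+\{t\}}\,dt.$$

The integral over one period is $1-(1+p+M(p))\ln\frac{2+p}{1+p}=0$. Thus $\Psi$ is periodic in $\varphi$, and $M(p)\in(0,1)$. The denominator is at least $1/2$, and $\int_0^1|t-M(p)|\,dt\le1/2$. Together with (8), this gives

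$$|\Psi|\le1,\qquad|\partial_p\Psi|\le2M'+2\le3.$$

Let $q=p-b^2\Psi(p,\varphi)$, so that $|q-p|\le r/10$. Since $\dot\varphi\le-1/2$, the phase is an integer at only finitely many times. The chain rule therefore gives, almost everywhere,

$$\dot q=b^2\big[\ell p-(M(p)-M(0))\big]-b^2\,\partial_p\Psi\;\dot p.$$

By (6), $|\dot p|\le b^2$. If $|q|\ge1.5r$, then $p$ has the sign of $q$ and $r\le|p|\le4r$. Consequently,

$$\frac{d|q|}{dt}\le-b^2r\varepsilon+3b^4\le-\frac{b^2r\varepsilon}{2}.$$

Since $|q(0)|\le3.1r$, we obtain $|q(S)|\le\max\{1.5r,\ 3.1r-b^2r\varepsilon S/2\}$. Both claims follow. ∎

### One block of iterations

Write $p_j=bx_j/\alpha_j$ and $Y_j=y_j/\alpha_j$. Then $w_j\in\mathcal R(\alpha_j)$ means that $|p_j|\le3r$ and $|Y_j|\le2$.

**Lemma 2.** *There is $\delta_0\in(0,1/10)$ with the following property. Let $k<m$ satisfy $S:=\sum_{k\le j<m}\alpha_j\le T+1$. Suppose that $w_k\in\mathcal R(\alpha_k)$ and that, for $k\le j<m$,*

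$$\alpha_j\le\delta_0,\qquad|\alpha_{j+1}^{-1}-\alpha_j^{-1}|\le\delta_0,\qquad\Big\|\sum_{i=k}^j\xi_i\Big\|\le\delta_0.$$

*Then $|p_m|\le4r$ and $|Y_m|\le2$. If $S\ge T$, then $w_m\in\mathcal R(\alpha_m)$.*

*Proof.* Suppose that there are counterexamples with $\delta_0=\eta$ along a sequence $\eta\to0$. In each, take $m$ minimal. Then $|p_j|\le4r\le1/2$ and $|Y_j|\le2$ for $k\le j<m$, so (4) applies at these iterates when $\eta$ is small. Constants in $O(\cdot)$ depend only on the parameters fixed above.

*Step 1: the rescaled recursion.* We have $\|\xi_j\|\le2\eta$ and $\alpha_j/\alpha_{j+1}=1+O(\eta\alpha_j)$. Hence

$$
\begin{aligned}
p_{j+1}&=p_j-\alpha_j\big(\lambda p_j+b^2Y_j+\nu b^2|Y_j|\big)-b\xi_j^x+O(\eta\alpha_j),\\
Y_{j+1}&=Y_j-s_j-\alpha_jV_j-\xi_j^y+O(\eta\alpha_j),
\end{aligned}\tag{9}
$$

where $V_j=(1+\nu s_j)p_j+Y_j+3|Y_j|$.

In particular, $Y_{j+1}=Y_j-s_j+O(\eta)$. This gives $|Y_j|\le1+O(\eta)$ for $k<j\le m$, so the bound on $Y_m$ cannot be the one that fails. For $k<j<m$, it also gives

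$$|Y_j|+|Y_{j+1}|=1+O(\eta),\qquad Y_j+Y_{j+1}=2Y_j-s_j+O(\eta).\tag{10}$$

*Step 2: passage to a limit.* Set $\varphi_j=Y_j+\sum_{k\le i<j}s_i$. Since $s_i=\pm1$, we have $\{\varphi_j\}=\{Y_j\}$. Interpolate $(p_j,\varphi_j)$ linearly at the times $\sum_{k\le i<j}\alpha_i$, and extend the result by its final value to $[0,T+1]$.

By (9) and the bound on the partial sums of the noise, these paths are within $O(\eta)$ of uniformly bounded, uniformly Lipschitz paths. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz path $(p,\varphi)$, with the lengths $S$ converging to some $S_*$. The limit satisfies $|p(0)|\le3r$ and $|p|\le4r$. Because we started from counterexamples,

$$|p(S_*)|=4r,\qquad\text{or}\qquad S_*\ge T\ \text{ and }\ |p(S_*)|\ge3r.\tag{11}$$

*Step 3: the phase does not stop at the discontinuity.* Group consecutive steps in pairs. The two step sizes in a pair have ratio $1+o(1)$, and unpaired steps at the ends of an interval contribute $O(\eta)$. By (10),

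$$\frac{V_j+V_{j+1}}2\ge-\frac{1+\nu}2-\frac12+\frac32-O(\eta)\ge0.4$$

for small $\eta$. Summing (9) shows that $\varphi$ decreases at rate at least $0.4$ on $[0,S_*]$. It is therefore an integer at only finitely many times in this interval.

*Step 4: identification of the limit.* Take a compact subinterval of $(0,S_*)$ on which $\varphi$ is never an integer. For small $\eta$, the corresponding $Y_j$ stay a fixed distance from the integers. Hence

$$0<|Y_j|<1,\qquad s_{j+1}=-s_j,\qquad2Y_j-s_j=2\{\varphi_j\}-1.$$

By (10), the pair averages of $Y_j$, $|Y_j|$ and $s_jp_j$ converge uniformly to $\{\varphi\}-\frac12$, $\frac12$ and $0$. Summing (9), and using $(1-\nu)/2=\theta_0$, gives the integral form of (6) on the subinterval.

Thus the limit satisfies (6) almost everywhere on $[0,S_*]$. Lemma 1 now contradicts (11). ∎

### Proof of Theorem 1

Set $\delta=\delta_0/(T+1)$. Since $\alpha_k\le1$ for $k\ge n$ and $\sum\alpha_k=\infty$, we can divide the indices $k\ge n$ into consecutive blocks whose step sizes sum to a number in $[T,T+1]$.

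Within a block, the partial sums of the errors have norm at most $\delta(T+1)=\delta_0$. By Lemma 2 and induction, the first iterate $w_k$ of every block lies in $\mathcal R(\alpha_k)$. Applying the lemma to initial segments of blocks gives $|p_k|\le4r$ and $|Y_k|\le2$ for all $k\ge n$. The theorem follows with $C=4r/b+2$. ∎

### Proof of Corollary 1

Consider the noise-free trajectories of Theorem 1. Each step is one of two affine maps. These maps are invertible, because the Hessians of the two pieces have norm less than $5$ and $\alpha_k<1/10$. The points $w_n$ whose trajectory meets $\{y=0\}$ therefore lie in a countable union of lines. Removing these lines leaves a Borel set $G\subset\mathcal R(\alpha_n)$ of full measure. Trajectories from $G$ converge to the origin through points of differentiability.

**(b)** If $w_k$ follows the method on $R^2f(\cdot/R)$, then $w_k/R$ follows it on $f$ with the same steps. It suffices to take $R$ so large that $B/R\subset\mathcal R(\alpha_0)$.

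**(a)** Choose a compactly supported semialgebraic $C^2$ function $\chi:\mathbb R^2\to[0,1]$ equal to $1$ on the ball of radius $C\delta+1$. Put

$$F=\chi f+(1-\chi)\sqrt{1+\|w\|^2}.$$

Then $F=\max\{F_+,F_-\}$, where $F_\pm$ are $C^2$ with bounded gradients and Hessians. So $F$ is Lipschitz and weakly convex. It is also coercive and semialgebraic.

Running the method on $KF$ with steps $\alpha_k$ is the same as running it on $F$ with steps $K\alpha_k$. For large $K$, the latter steps are $\delta$-slow from some $n$. For polynomial schedules with $\gamma<1$, $K=1$ suffices. We may thus work with $F$, assume that the steps are $\delta$-slow from $n$, and pull $G$ back through the first $n$ steps.

Let $D$ be the Borel set where $F$ is differentiable. For $\alpha>0$, define $\Phi(w)=w-\alpha\nabla F(w)$ on $D$. We claim that $\Phi(D)=\mathbb R^2$.

Given $u$, the function $\alpha F(w)-\frac12\|w-u\|^2$ attains its maximum at some $w$, since $F$ is Lipschitz. This point remains a maximizer when $F$ is replaced by any piece active at $w$. Every active piece therefore has gradient $(w-u)/\alpha$. Hence $w\in D$ and $\Phi(w)=u$.

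At each point, $\Phi$ agrees with one of the two Lipschitz maps $\mathrm{id}-\alpha\nabla F_\pm$, so it sends null sets to null sets. Since $\Phi$ is onto, the preimage of a Borel set of positive measure has positive measure. Applying this $n$ times to $G$ completes the proof. ∎

### Proof of Theorem 2

Set $\tau_0=\delta_0^2/(16(T+1))$, and use the blocks from the proof of Theorem 1. In a block starting at $k$, each coordinate of the noise has total variance at most $V=\tau_0(T+1)/\ln t_k$. By the Gaussian maximal inequality, applied to both coordinates, some partial sum has norm above $\delta_0$ with probability at most

$$4\exp\Big(-\frac{(\delta_0/2)^2}{2V}\Big)=4t_k^{-2}.$$

Block $i\ge0$ starts at an index with $t_k\ge t_n+i$. The probability that any block violates the noise bound is therefore at most $4\sum_{i\ge0}(t_n+i)^{-2}\le8/t_n$. Outside this event, Lemma 2 gives $\|w_k\|\le C\alpha_k$ as before.

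For the last claim, increase $n$ until $t_n>8$. Since $\sigma_{n-1}>0$, the point $w_n$ lies in $\mathcal R(\alpha_n)$ with positive probability. ∎

### Proof of Theorem 3

All constants below are independent of the sequence $(\sigma_k)$. Since $\sigma_k^2\le\alpha_k=O(k^{-\gamma})$ eventually, the Borel–Cantelli lemma gives $\xi_k\to0$ almost surely.

*Step 1: distance to the manifold.* Let $d_k=\operatorname{dist}(w_k,\mathcal M)$, and let $L\ge\beta$ bound the subgradients near $\bar w$. Suppose that $w_k\to\bar w$ and $\xi_k\to0$. For large $k$, the first inequality in (2) gives

$$d_{k+1}^2\le\|w_{k+1}-P(w_k)\|^2\le d_k^2-\beta\alpha_kd_k+(L+1)^2\alpha_k^2.$$

If $d_k\ge2(L+1)^2\alpha_k/\beta$, this implies $d_{k+1}\le d_k-\beta\alpha_k/4$. In any case, $d_{k+1}\le d_k+(L+1)\alpha_k$. Thus, for a constant $C_1$,

$$d_{k+1}\le\max\{d_k,C_1\alpha_k\}-\beta\alpha_k/4.$$

Since $\sum\alpha_k=\infty$, we have $d_k\le C_1\alpha_k$ for arbitrarily large $k$. Since $\alpha_{k+1}/\alpha_k\to1$, this bound then persists.

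*Step 2: an unstable coordinate.* Parametrize $\mathcal M$ over its tangent space at $\bar w$. Use coordinates $(z^-,z^+)$ along the negative and nonnegative eigenspaces of the Hessian of $f|_{\mathcal M}$. The vector field $-\nabla_{\mathcal M}f$ is $C^3$. By the center-stable manifold theorem (Kelley, 1967), it has a locally invariant $C^2$ graph $z^-=h(z^+)$ with $h(0)=0$ and $Dh(0)=0$.

Put $u=z^--h(z^+)$ on $\mathcal M$, and extend it by $u(w)=u(P(w))$. Then $u$ is $C^2$, $u(\bar w)=0$, and $\bar E:=Du(\bar w)$ has orthonormal rows.

On $\mathcal M$, the $C^1$ function $-Du\,\nabla_{\mathcal M}f$ vanishes wherever $u=0$, by invariance. Hadamard's lemma in the coordinates $(u,z^+)$ gives

$$-Du(z)\nabla_{\mathcal M}f(z)=A(z)u(z).$$

Here $A$ is continuous, and $A(\bar w)$ is minus the Hessian restricted to its negative eigenspace. Choose $\mu>0$ and a small closed ball $U$ around $\bar w$ on which (2) holds and

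$$\langle A(P(w))v,v\rangle\ge\mu\|v\|^2\ \text{ for all }v,\qquad\|Du(w)-\bar E\|\le1/4.$$

Let $\mathcal E_n$ be the event that $w_k\to\bar w$ and that $w_k\in U$, $d_k\le C_1\alpha_k$ and $\|\xi_k\|\le1$ for all $k\ge n$. By Step 1, it suffices to prove $\mathbb P(\mathcal E_n)=0$ for every large $n$.

If $w_k\in U$, write $u_k=u(w_k)$, $E_k=Du(w_k)$ and $A_k=A(P(w_k))$. Otherwise, set $u_k=0$ and $E_k=\bar E$. For $z=P(w_k)$, we have $Du(z)=Du(z)\Pi_z$ and $Du(w_k)=Du(z)+O(d_k)$. Taylor's formula and the second inequality in (2) therefore give, on $\mathcal E_n$ and for $k\ge n$,

$$u_{k+1}=(I+\alpha_kA_k)u_k-\alpha_kE_k\xi_k+R_k,\qquad\|R_k\|\le C_2\alpha_k^2.\tag{12}$$

*Step 3: convergence forces $u_k=O(\alpha_k)$.* Let $e_j=u_j/\|u_j\|$, with $e_j=0$ if $u_j=0$. Taking the inner product of (12) with $e_j$ yields

$$\|u_{j+1}\|\ge(1+\mu\alpha_j)\|u_j\|-\alpha_j\langle e_j,E_j\xi_j\rangle-C_2\alpha_j^2.\tag{13}$$

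Fix $k\ge n$, and let $\pi_j=\prod_{i=k}^j(1+\mu\alpha_i)$. Telescoping gives $\sum_{j\ge k}\alpha_j/\pi_j\le1/\mu$. Consider the martingale series

$$N_k=\sum_{j\ge k}\frac{\alpha_j}{\pi_j}\langle e_j,E_j\xi_j\rangle.$$

Since $\|E_j\|\le2$ and $\sigma_j^2\le\alpha_j\le\alpha_k$, it converges almost surely and satisfies $\mathbb E[N_k^2\mid\mathcal F_k]\le4\alpha_k^2/\mu$.

On $\mathcal E_n$ we have $u_j\to0$. Dividing (13) by $\pi_j$ and summing gives $N_k\ge\|u_k\|-C_2\alpha_k/\mu$. Put $K=C_2/\mu+\sqrt{8/\mu}$. Chebyshev's inequality shows that

$$\mathbb P(\mathcal E_n\mid\mathcal F_k)\le1/2\qquad\text{whenever }\|u_k\|\ge K\alpha_k.$$

By Lévy's zero–one law, the left side tends to $1$ almost surely on $\mathcal E_n$. Hence $\|u_k\|<K\alpha_k$ for all large $k$, almost surely on $\mathcal E_n$.

*Step 4: the noise exceeds this bound.* Let $I_i=\{k:i\le t_k<i+1\}$, and let $\bar\alpha_i$ be the largest step in $I_i$. For large $i$, the steps in $I_i$ sum to a number in $[1/2,2]$. Summing (12) and using Step 3 gives a constant $C_3$ such that, almost surely on $\mathcal E_n$,

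$$\Big\|\sum_{j\in I_i}\alpha_jE_j\xi_j\Big\|\le C_3\bar\alpha_i\qquad\text{for all large }i.\tag{14}$$

Fix a unit vector $e$ in the range of $\bar E$, and set $v_i^2=\sum_{j\in I_i}\alpha_j^2\sigma_j^2$. The $e$-component of the sum in (14) is $Z_i+Z_i'$, where

$$Z_i=\sum_{j\in I_i}\alpha_j\langle e,\bar E\xi_j\rangle,\qquad Z_i'=\sum_{j\in I_i}\alpha_j\langle e,(E_j-\bar E)\xi_j\rangle.$$

The $Z_i$ are independent with laws $\mathcal N(0,v_i^2)$. By the second Borel–Cantelli lemma, $Z_i\ge v_i\sqrt{\ln i}$ infinitely often, almost surely.

The summands of $Z_i'$ are conditionally centered Gaussians with variances at most $\alpha_j^2\sigma_j^2/16$. Therefore

$$\mathbb P\big(|Z_i'|>\tfrac12v_i\sqrt{\ln i}\big)\le2i^{-2}.$$

It follows that, almost surely, the left side of (14) is at least $\frac12v_i\sqrt{\ln i}$ infinitely often.

Finally, let $\kappa=\sup_j(\alpha_{j+1}^{-1}-\alpha_j^{-1})<\infty$. Since $\ln(\alpha_j/\alpha_{j+1})\le\kappa\alpha_j$, every step in $I_i$ is at least $e^{-2\kappa}\bar\alpha_i$ for large $i$. The lower bound on $\sigma_j^2$ then gives, for large $i$,

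$$v_i^2\ln i\ \ge\ \tau_1\frac{\ln i}{\ln(i+1)}\sum_{j\in I_i}\alpha_j^3\ \ge\ \frac{\tau_1e^{-4\kappa}}4\,\bar\alpha_i^2.$$

If $\tau_1>16e^{4\kappa}C_3^2$, the inequality in (14) fails infinitely often, almost surely. Hence $\mathbb P(\mathcal E_n)=0$. ∎
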